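\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\e}{\epsilon}

\title{An Elementary Proof of the Secrecy Sum Capacity of the Degraded Gaussian Multiple Access Wire-Tap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Tekin and Yener's formula for the $\delta$-secrecy sum capacity of the degraded Gaussian multiple access wire-tap channel. It covers any number of independent users, both individual and collective secrecy, and every level $\delta\in[0,1]$ of normalized equivocation, with $\delta=1$ understood asymptotically. One identity for the error of a linear estimate yields two classical lemmas, and these two suffice for reliability, secrecy and the converse. No coding theorem is imported. The entropy power inequality, the I-MMSE formula, single-letterization, hashing and resolvability are not needed. We also give a two-user example, with $\delta=1/2$, in which the superposition regions stated in the March 2008 version of their paper contain a point that is not achievable.
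\end{abstract}

\section{Introduction}

Information theoretic secrecy goes back to Shannon \cite{shannon}. Wyner, in \cite{wyner}, found the trade-off between rate and equivocation when a wire-tapper observes a degraded copy of the receiver's signal. Leung-Yan-Cheong and Hellman, in \cite{lh}, solved the Gaussian case. Tekin and Yener, in \cite{ty}, introduced the Gaussian multiple access wire-tap channel (GMAC-WT). Their main theorem, \cite[Theorem 6]{ty}, gives the largest sum-rate at which a fraction $\delta$ of the entropy of every group of messages can be hidden from a degraded wire-tapper. Their converse rests on the entropy power inequality. To attain the bound under both of their secrecy constraints, they combine time-division with the coding theorem of \cite{lh}.

Both halves of the single-user theorem have other proofs. For the converse, Khisti and Wornell, in \cite{kw}, derive a single-letter bound and maximize it by means of a linear estimate. Guo, Wu, Shamai and Verd\'u, in \cite{gwsv}, instead integrate the I-MMSE formula of \cite{gsv}, and Bustin et al., in \cite{bustin}, apply that formula to whole codewords. For achievability, secrecy can be obtained from channel resolvability \cite{hayashi}, or from a hash function placed in front of a good channel code \cite{tv}. The shortest route to the sum capacity that we know of in the literature is to join one such converse and one single-user coding theorem to the time-division scheme of \cite{ty}.

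In this paper, we reduce the whole theorem to two lemmas about an ordinary Gaussian channel with a variable gain. The first limits how much an observer learns when the gain is raised. The second says that random points of a ball can be decoded at rates below capacity. Each follows in a few lines from the same identity, \eqref{eq:id} below. The converse is the first lemma applied twice. The code comes from the second lemma applied twice, and its secrecy from the first lemma once more. Besides the basic rules for entropy, we use only the inequalities of Fano and Chebyshev and the fact that the Gaussian law maximizes entropy.

The individual ideas are not new. The inequality in Lemma~\ref{lem:gain} is a known consequence of the I-MMSE formula \cite{gsv,gwsv}. Our proof of it takes a single finite step in the manner of the incremental channel of \cite{gsv}, and applies the linear estimate of \cite{kw} to the whole block. Lemma~\ref{lem:ball} is the volume argument presented by Tse and Viswanath \cite[Appendix B.5]{tsevis}. Sub-codes that the wire-tapper could decode, and the resulting equivocation calculation, are due to Wyner \cite{wyner}. The time shares are those of \cite{ty}. Our contribution is to arrange these so that nothing else is required; Section~\ref{sec:obs} lists the steps that disappear.

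As for notation, vectors in $\mathbb{R}^n$ are bold, $\|\cdot\|$ is the Euclidean norm, and a \emph{standard noise} is a vector of $n$ independent $\mathcal{N}(0,1)$ variables. We write $H$ for entropy, $\hd$ for differential entropy and $H_b$ for the binary entropy function. Logarithms are binary. References to \cite{ty} are to its revision of March 2008.

\section{System Model and Problem Statement}

User $k\in\Ks=\{1,\dots,K\}$ has a message $W_k$, uniform on $M_k$ values. It maps the message, possibly at random, to a vector $\X_k$ with $\|\X_k\|^2\le nP_k$, where $P_k>0$. The users do not cooperate, so the pairs $(W_k,\X_k)$ are independent. In the standard form of \cite{ty}, the receiver and the degraded wire-tapper observe, respectively,
\begin{equation}
\Y=\X_\Sigma+\N_{\rm M},\qquad \Z=\sqrt h\,\X_\Sigma+\N_{\rm W},\qquad \X_\Sigma=\sum_{k\in\Ks}\X_k .
\end{equation}
Here $0\le h<1$, and $(\N_{\rm M},\N_{\rm W})$ is a pair of standard noises, independent of the messages and the inputs. The dependence between the two noises will play no role. The receiver estimates all the messages from $\Y$, and $P_e$ is the probability that some estimate is wrong. For $\Ss\subseteq\Ks$, we put $\W_\Ss=(W_k)_{k\in\Ss}$, $\X_\Ss=(\X_k)_{k\in\Ss}$ and $P_\Ss=\sum_{k\in\Ss}P_k$.

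\subsection{The Secrecy Measures}

A code has \emph{individual secrecy} of level $\delta$ if
\begin{equation}\label{eq:ind}
H(\W_\Ss|\X_{\Ss^c},\Z)\ge\delta H(\W_\Ss)\qquad\text{for all }\Ss\subseteq\Ks,
\end{equation}
and \emph{collective secrecy} of level $\delta$ if
\begin{equation}\label{eq:col}
H(\W_\Ss|\Z)\ge\delta H(\W_\Ss)\qquad\text{for all }\Ss\subseteq\Ks .
\end{equation}
Since conditioning cannot increase entropy, \eqref{eq:ind} implies \eqref{eq:col}. It is therefore enough to construct codes for \eqref{eq:ind} and to prove the converse for \eqref{eq:col}.

\subsection{Achievable Rates}

\begin{definition}\label{def:ach}
Fix $\delta\in[0,1]$ and one of the two measures. A nonnegative tuple $(R_1,\dots,R_K)$ is \emph{achievable with $\delta$-secrecy} if, for every $\e\in(0,\frac12)$, there is a code with $\frac1n\log M_k\ge R_k-\e$ for all $k$, with $P_e\le\e$, and with secrecy of level $\min\{\delta,1-\e\}$. The supremum of $\sum_kR_k$ over these tuples is the \emph{$\delta$-secrecy sum capacity}, $C_{sum}(\delta)$.
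\end{definition}

Our codes will exist for all large $n$, and our converse will hold for every $n$.

\begin{remark}
For $\delta<1$, the definition demands the level $\delta$ with no slack, as \cite[Definition 1]{ty} does. For $\delta=1$, it demands $1-\e$, which is the meaning of perfect secrecy in the proofs of \cite{ty}. This reading is forced when $h>0$. Indeed, level exactly $1$ makes $\Z$ independent of $\W_\Ks$. Since the Gaussian characteristic function has no zeros, $\X_\Sigma$ is then independent of $\W_\Ks$, and hence so is $\Y$.
\end{remark}

\subsection{Preliminary Definitions and Lemmas}

Let
\begin{equation}
C(P)=\tfrac12\log(1+P),\qquad
F(P,\delta)=\min\Big\{C(P),\ \frac{C(P)-C(hP)}{\delta}\Big\},
\end{equation}
with $F(P,0)=C(P)$. We use two textbook facts \cite{ct}. By Fano's inequality, if a variable with $m$ values can be guessed from an observation with error probability at most $\e\le\frac12$, then its conditional entropy is at most $H_b(\e)+\e\log m$. By the maximum entropy bound, $\E\|\Uv\|^2\le ns$ implies $\hd(\Uv)\le\frac n2\log(2\pi es)$.

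Fix $P>0$. For a random vector $\X$, an independent standard noise $\N$ and a gain $g\ge0$, define an observation and an estimation coefficient by
\begin{equation}
\Y_g=\sqrt g\,\X+\N,\qquad a_g=\frac{\sqrt g\,P}{1+gP}.
\end{equation}
The error made in estimating $\X$ by $a_g\Y_g$ is
\begin{equation}\label{eq:id}
\X-a_g\Y_g=\frac{\X-\sqrt g\,P\,\N}{1+gP}.
\end{equation}
Hence, whenever $\E\|\X\|^2\le nP$,
\begin{equation}\label{eq:mse}
\E\|\X-a_g\Y_g\|^2\le\frac{nP+ngP^2}{(1+gP)^2}=\frac{nP}{1+gP}.
\end{equation}

\begin{lemma}[Raising the gain]\label{lem:gain}
Let $T$ take finitely many values, let $(T,\X)$ be independent of $\N$, and let $\E\|\X-\E\X\|^2\le nP$. Then, for $0\le f\le g$,
\begin{equation}
H(T|\Y_f)\le H(T|\Y_g)+n\,[C(gP)-C(fP)].
\end{equation}
For $f=0$, the left side is $H(T)$.
\end{lemma}

\begin{IEEEproof}
We may assume $f<g$, and also $\E\X=0$, since a constant shift changes neither entropy. Send the estimation error to the observer of $\Y_f$ through a new, independent standard noise $\N'$:
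\begin{equation}
\Uv=\sqrt{g-f}\,(\X-a_f\Y_f)+\N'.
\end{equation}
By \eqref{eq:mse}, $\E\|\Uv\|^2\le\frac{n(g-f)P}{1+fP}+n=n\frac{1+gP}{1+fP}$. From $\Y_f$ and $\Uv$, the observer can form
\begin{equation}
\big(\sqrt f+(g-f)a_f\big)\Y_f+\sqrt{g-f}\,\Uv=g\X+\sqrt f\,\N+\sqrt{g-f}\,\N',
\end{equation}
which has the same joint law with $T$ as $\sqrt g\,\Y_g$. Thus $H(T|\Y_f,\Uv)\le H(T|\Y_g)$, and
\begin{equation}
H(T|\Y_f)-H(T|\Y_g)\le I(T;\Uv|\Y_f)\le\hd(\Uv)-\hd(\N')\le\frac n2\log\frac{1+gP}{1+fP}.
\end{equation}
The middle step uses $\hd(\Uv|\Y_f)\le\hd(\Uv)$ and $\hd(\Uv|T,\Y_f)\ge\hd(\Uv|T,\Y_f,\X)=\hd(\N')$. The last step is the maximum entropy bound.
\end{IEEEproof}

\begin{lemma}[Decoding in a ball]\label{lem:ball}
Fix $g>0$ and $0\le\rho<C(gP)$. Draw at most $2^{n\rho}$ codewords independently and uniformly from the ball $\|\x\|^2\le nP$, and let $\X$ be the one with an independent, uniformly chosen index. Decode $\Y_g$ to the index of the codeword nearest to $a_g\Y_g$. Then the error probability, averaged over the codewords, tends to $0$ as $n\to\infty$.
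\end{lemma}

\begin{IEEEproof}
Choose $D$ with $\frac{P}{1+gP}<D<2^{-2\rho}P$. Given $\X=\x$, the variable $\|\x-a_g\Y_g\|^2$ has mean at most $\frac{nP}{1+gP}$ by \eqref{eq:mse}. By \eqref{eq:id}, its variance is $(4gP^2\|\x\|^2+2ng^2P^4)/(1+gP)^4$, which is $O(n)$ uniformly over the ball. By Chebyshev's inequality, the transmitted codeword is within distance $\sqrt{nD}$ of $a_g\Y_g$ except with probability $O(1/n)$.

Given the transmitted index, each other codeword is uniform in the ball and independent of $\Y_g$. It lies within $\sqrt{nD}$ of $a_g\Y_g$ with probability at most the ratio of volumes, $(D/P)^{n/2}$. So the error probability is at most $O(1/n)+(2^{2\rho}D/P)^{n/2}$, which tends to $0$.
\end{IEEEproof}

\section{Achievable $\delta$-Secrecy Rates}

In this section, we build a code for one user and then let the users take turns.

\subsection{A Single User}

\begin{lemma}\label{lem:one}
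Let $K=1$, with power $P>0$, and let $0\le\delta<1$ and $\e>0$. For all large $n$, there is a code with $M$ messages such that $\log M\ge n(F(P,\delta)-\e)$, $P_e\le\e$ and $H(W|\Z)\ge\delta\log M$.
\end{lemma}

\begin{IEEEproof}
If $h=0$, then $\Z$ is pure noise, and Lemma~\ref{lem:ball} with $g=1$ suffices. Let $h>0$, so that $C(P)-C(hP)<F(P,\delta)$. Choose $R$ strictly between these two numbers, with $R>F(P,\delta)-\e$. Then $0<C(P)-R<C(hP)$ and $C(P)-C(hP)>\delta R$. Hence any $r>0$ slightly below $C(P)-R$ satisfies
\begin{equation}\label{eq:rates}
R+r<C(P),\qquad r<C(hP),\qquad R+r-C(hP)>\delta R .
\end{equation}

\textbf{Coding Scheme:} Let $M=\lfloor2^{nR}\rfloor$ and $L=\lfloor2^{nr}\rfloor$.
\begin{enumerate}
\item Fill an $M\times L$ array with independent uniform points $\x(w,v)$ of the ball $\|\x\|^2\le nP$.
\item To send $W$, choose a column $V$ uniformly and independently, and transmit $\x(W,V)$.
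\end{enumerate}

Apply Lemma~\ref{lem:ball} to the whole array with $g=1$, and to each row with $g=h$. By the first two inequalities in \eqref{eq:rates}, $(W,V)$ can be decoded from $\Y$, and $V$ from $(W,\Z)$, with error probabilities whose sum has mean $\eta_n\to0$. Fix an array for which this sum is at most $\eta_n$. Then $P_e\le\eta_n$, and $H(V|W,\Z)=o(n)$ by Fano's inequality.

For this array, Lemma~\ref{lem:gain} with $T=(W,V)$ and $(f,g)=(0,h)$ gives $H(W,V|\Z)\ge\log(ML)-nC(hP)$. Therefore,
\begin{equation}
H(W|\Z)=H(W,V|\Z)-H(V|W,\Z)\ge n\,[R+r-C(hP)]-o(n).
\end{equation}
By the third inequality in \eqref{eq:rates}, this exceeds $\delta nR\ge\delta\log M$ for large $n$.
\end{IEEEproof}

\subsection{Time-Division}

The following is \cite[Theorem 3]{ty}, which is deduced there from \cite{lh}.

\begin{theorem}\label{thm:tdma}
Let $\delta\in[0,1]$, and let $\alpha_1,\dots,\alpha_K\ge0$ have sum $1$. Every tuple with $0\le R_k\le\alpha_kF(P_k/\alpha_k,\delta)$ for all $k$ is achievable with $\delta$-secrecy under both measures. The bound on $R_k$ is read as $0$ when $\alpha_k=0$.
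\end{theorem}

\begin{IEEEproof}
Given $\e$, let $\delta'=\min\{\delta,1-\e\}$. Give the users disjoint slots of $n_k=\lfloor\alpha_kn\rfloor$ channel uses. A user with $\alpha_k=0$ has one message and sends zero. Every other user sends zero outside its slot. Inside it, the user employs the code of Lemma~\ref{lem:one} with power $P_k/\alpha_k$, level $\delta'$ and tolerance $\e/(2K)$.

Then $\|\X_k\|^2\le nP_k$ and $P_e\le\e$. Since $F(\cdot,\delta')\ge F(\cdot,\delta)$, we also have $\frac1n\log M_k\ge R_k-\e$ for large $n$. Let $\Z^{(k)}$ be the part of $\Z$ in slot $k$. The triples $(W_k,\X_k,\Z^{(k)})$ are independent, and the rest of $\Z$ is noise independent of them. So, for every $\Ss\subseteq\Ks$,
\begin{equation}
H(\W_\Ss|\X_{\Ss^c},\Z)=\sum_{k\in\Ss}H(W_k|\Z^{(k)})\ge\delta'H(\W_\Ss),
\end{equation}
which is \eqref{eq:ind} at level $\delta'$.
\end{IEEEproof}

\section{$\delta$-Secrecy Sum Capacity}

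We can now prove \cite[Theorem 6]{ty}.

\begin{theorem}\label{thm:main}
For the degraded GMAC-WT with $K\ge1$ users and $0\le h<1$, for every $\delta\in[0,1]$, and under either secrecy measure, the sum capacity of Definition~\ref{def:ach} is
\begin{equation}
C_{sum}(\delta)=F(P_\Ks,\delta)=\min\Big\{\frac12\log(1+P_\Ks),\ \frac1{2\delta}\log\frac{1+P_\Ks}{1+hP_\Ks}\Big\},
\end{equation}
where the second term is omitted if $\delta=0$.
\end{theorem}

\begin{IEEEproof}
With $\alpha_k=P_k/P_\Ks$, Theorem~\ref{thm:tdma} achieves the rates $R_k=\alpha_kF(P_\Ks,\delta)$, whose sum is $F(P_\Ks,\delta)$.

Conversely, take an achievable tuple and a code as in Definition~\ref{def:ach}, and let $M=\prod_kM_k$. The inputs are independent, so
\begin{equation}
\E\|\X_\Sigma-\E\X_\Sigma\|^2=\sum_k\E\|\X_k-\E\X_k\|^2\le nP_\Ks .
\end{equation}
Apply Lemma~\ref{lem:gain} to $T=\W_\Ks$ and $\X=\X_\Sigma$, first with $(f,g)=(0,1)$ and then with $(f,g)=(h,1)$. Bounding $H(\W_\Ks|\Y)$ by Fano's inequality, we get
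\begin{align}
\log M=H(\W_\Ks)&\le H_b(\e)+\e\log M+nC(P_\Ks),\label{eq:c1}\\
(\delta-\e)\log M\le H(\W_\Ks|\Z)&\le H_b(\e)+\e\log M+n\,[C(P_\Ks)-C(hP_\Ks)].\label{eq:c2}
\end{align}
The left inequality in \eqref{eq:c2} is the secrecy constraint for $\Ss=\Ks$. Move $\e\log M$ to the left, divide by $n$, use $\frac1n\log M\ge\sum_kR_k-K\e$, and let $\e\to0$. Then \eqref{eq:c1} gives $\sum_kR_k\le C(P_\Ks)$, and for $\delta>0$, \eqref{eq:c2} gives $\delta\sum_kR_k\le C(P_\Ks)-C(hP_\Ks)$.
\end{IEEEproof}

\section{Observations and a Numerical Example}\label{sec:obs}

The proof is complete, and nothing in this section is needed for it. We first compare it with the earlier routes.

\begin{itemize}
\item \emph{Converse.} Lemma~\ref{lem:gain} replaces both the entropy power inequality and the multiple access converse used in \cite{ty}. It acts on the whole block, so there is no single-letter bound to derive and optimize as in \cite{kw}. It changes the gain in one step, so the I-MMSE formula behind \cite{gwsv,bustin} does not have to be proved.
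\item \emph{Secrecy.} No resolvability or hashing lemma is added to the channel coding argument, as it is in \cite{hayashi,tv}. The two lemmas that give secrecy are already needed for reliability and for the converse.
\item \emph{Coding.} Every codeword meets the power constraint by construction, so none has to be expurgated, and there is no passage from discrete alphabets. The array in Lemma~\ref{lem:one} serves every $\delta<1$, without splitting messages into secret and open parts.
\end{itemize}

We next explain why we do not also reprove the superposition regions of \cite{ty}. Theorem~1 there asserts that individual $\delta$-secrecy is achievable whenever
\begin{equation}\label{eq:claimed}
\sum_{k\in\Ss}R_k\le\min\Big\{C(P_\Ss),\ \frac1\delta\Big[C(P_\Ss)-\sum_{k\in\Ss}C(hP_k)\Big]\Big\}\qquad\text{for all }\Ss\subseteq\Ks .
\end{equation}
The region of Theorem~2 there, for collective secrecy, contains this one, because it subtracts only $C\big(hP_\Ss/(1+hP_{\Ss^c})\big)$. So does the region of Theorem~5 there, which is a convex hull formed from it.

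Let $K=2$. The pair $(W_2,\X_2)$ is independent of $(W_1,\X_1,\N_{\rm W})$, so Lemma~\ref{lem:gain} with $(f,g)=(0,h)$ gives
\begin{equation}
H(W_1|W_2,\Z)\ge H(W_1|W_2,\X_2,\Z)=H(W_1|\sqrt h\,\X_1+\N_{\rm W})\ge\log M_1-nC(hP_1).
\end{equation}
Adding $H(W_2|\Z)\ge(\delta-\e)\log M_2$ gives a lower bound on $H(\W_\Ks|\Z)$, which we compare with the upper bound in \eqref{eq:c2}. By \eqref{eq:c1}, $\frac1n\log M$ stays bounded as $\e\to0$. Hence every pair achievable under either measure satisfies
\begin{equation}\label{eq:extra}
R_1+\delta R_2\le C(P_\Ks)-C(hP_\Ks)+C(hP_1).
\end{equation}

Now take $P_1=10$, $P_2=5$, $h=0.1$ and $\delta=\frac12$, one of the cases plotted in \cite{ty}. The minimum in \eqref{eq:claimed} equals its first term when $\prod_{k\in\Ss}(1+hP_k)^2\le1+P_\Ss$. For the three nonempty sets, this reads $4\le11$, $2.25\le6$ and $9\le16$. Thus the pair $R_1=\frac12\log11$, $R_2=\frac12\log\frac{16}{11}$ satisfies \eqref{eq:claimed}. For this pair, the left side of \eqref{eq:extra} is $\frac14\log176$, while the right side is $\frac12\log12.8=\frac14\log163.84$. The pair is therefore not achievable, and the three regions, as stated in that version, are too large for these parameters. The sum capacity is unaffected: it equals $2$ bits here, and Theorem~\ref{thm:tdma} attains it at $(\frac43,\frac23)$.

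We claim no priority for noticing a problem with these regions. Tekin and Yener published a correction \cite{tycorr}, which we have not compared with this example, and Xu, Caire and Pan \cite{xcp} re-examined related regions with confidential and open messages.

\section{Conclusions}

We have derived the $\delta$-secrecy sum capacity of the degraded GMAC-WT, together with its time-division region, from the error of one linear estimate. Its mean square bounds what a stronger observer can learn beyond a weaker one, and its concentration shows that random points of a ball form a good code. For $K=1$, the argument also proves the rate and equivocation trade-off of \cite{lh} for uniform messages.

Like the theorem itself, the proof concerns normalized equivocation and a wire-tapper whose standardized gain is the same for all users. It does not give the stronger secrecy guarantees that resolvability and hashing provide, and it does not determine the whole capacity region.

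\end{document}
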